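\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\var}{\operatorname{var}}

\title{Optimal confidence intervals for perturbations of the independence copula
without smoothness assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The coefficients of a symmetric perturbation of the independence copula are eigenvalues of the
Markov chain that it generates. We study confidence intervals for an isolated coefficient when the
eigenfunctions and the marginal distribution are unknown. One interval keeps its level uniformly
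over measurable densities bounded above and below, a model in which uniformly consistent estimation
is impossible. Its length is at most $n^{-1/2+o(1)}$ at every point of the model, and $O(n^{-1/2})$
on every H\"older class, in any dimension $d$. We then find the exact optimal constants among
confidence bounds that are valid at every smoothness. When the true smoothness lies between $d/(4j)$
and $d/(4j-4)$, the two ends of the interval have different variances, those of ratios of
autocovariances at lags $2j-1$ and $2j$. Symmetry and serial sampling are both necessary. Without
the first no such interval has length $O(n^{-1/2})$, and with independent pairs none shrinks at a
polynomial rate. The constants are computed for the sine, sine-cosine and Legendre copulas.
\end{abstract}

\section{Introduction}

A symmetric copula with a square integrable density is a perturbation of the independence copula:
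\begin{equation}\label{cop}
c(x,y)=1+\sum_{k\ge1}\lambda_k\varphi_k(x)\varphi_k(y).
\end{equation}
The expansion goes back to Lancaster (1958), and Longla (2023) used it to build copula families.
The $\lambda_k$ are eigenvalues of the transition operator of the Markov chain generated by $c$.
The largest $|\lambda_k|$ is the maximal correlation of consecutive observations, which governs
$\rho$-mixing (see Beare (2010)). Longla and Hamadou (2023) obtained confidence intervals for the
$\lambda_k$ when the $\varphi_k$ are given and the marginal is uniform. They left open the cases of
functions $\varphi_k$ with unknown parameters and of a general marginal. We treat both questions in
nonparametric form.

Eigenvalues with unknown eigenfunctions have been studied in several fields. Darolles et al.\ (2004)
proved asymptotic normality of kernel estimators under smoothness conditions, and Kostic et al.\
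(2023) gave rates under regularity conditions in a reproducing kernel Hilbert space. Webber et al.\
(2021) proved a central limit theorem around the eigenvalue of a fixed Galerkin approximation, and
bounded the bias in terms of the unknown eigenfunctions. The intervals of Hsu et al.\ (2019) need no
such assumption, but they concern finite chains and require visits to all states. On a continuous
space, the bias is thus controlled by an assumption that the user must supply. This is often
unavoidable. For linear functionals on smoothness classes, the length of a valid interval at a
smooth point is dictated by the roughest class that it must cover (see Low (1997), Cai and Low
(2004), and Armstrong and Koles\'ar (2018)).

We show that the coefficients in \eqref{cop} escape this obstruction, and we determine exactly what
ignorance of the smoothness costs. We start from the inequalities of Temple (1928) and Kato (1949),
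which bound an eigenvalue by means of the residual of a trial function. A squared residual can be
estimated from two conditionally independent successors of a state (Baird (1995), Colbrook et al.\
(2024)). In a reversible chain, the past and the future play these two roles. The closest use of
this idea that we know is by Wagman (2024), who computes Lanczos residual bounds from
autocovariances in lattice field theory. To our knowledge, the uniform coverage with adaptive
length, the optimal constants and the impossibility results below are new.

\subsection{Definitions and comments}

Let $X_0,\dots,X_n$ be a stationary Markov chain on $[0,1]^d$. We write $\pi$ for its marginal
distribution and for the density of this distribution. Let $c$ be the density of $(X_0,X_1)$ with
respect to $\pi\otimes\pi$. When $d=1$ and $\pi$ is uniform, $c$ is the copula density. The
transition operator is $Pf(x)=\int c(x,y)f(y)\pi(dy)$. The symbols $\langle\cdot,\cdot\rangle$ and
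$\|\cdot\|$ refer to $L^2(\pi)$. If $c$ is symmetric and bounded, the chain is reversible, $P$ is
compact and self-adjoint, and \eqref{cop} holds in $L^2(\pi\otimes\pi)$.

Let $\lambda\in(0,1)$ be a simple eigenvalue, with eigenfunction $\varphi$ of norm one. For
$m\ge1$, put
\begin{equation}\label{psi}
\psi_{m,t}=\lambda^{1-m}\varphi(X_{t-m})\big(\varphi(X_t)-\lambda\varphi(X_{t-1})\big),\qquad
V_m=\E\psi_{m,t}^2=\lambda^{2-2m}\langle\varphi^2,P^{m-1}v\rangle,
\end{equation}
where $v=P\varphi^2-\lambda^2\varphi^2$ is the conditional variance of $\varphi(X_1)$ given $X_0$.
The $\psi_{m,t}$ are martingale differences in $t$. The number $V_m$ is the asymptotic variance of
the ratio of the sample autocovariances of $\varphi(X_t)$ at lags $m$ and $m-1$. Write
$\psi_{m,t}=\eta_{1,t}+\dots+\eta_{m,t}$, where $\eta_{1,t}=\psi_{1,t}$ and
\[
\eta_{\ell,t}=\lambda^{1-\ell}\big(\varphi(X_{t-\ell})-\lambda\varphi(X_{t-\ell+1})\big)
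\big(\varphi(X_t)-\lambda\varphi(X_{t-1})\big),\qquad \ell\ge2 .
\]
For $\ell\ge2$, reversibility shows that $\eta_{\ell,t}$ is centered given $X_{t-\ell+1},\dots,X_t$.
These terms are therefore orthogonal, and $V_m=W_1+\dots+W_m$ with $W_\ell=\E\eta_{\ell,t}^2$. For
$\ell\ge2$ we have $W_\ell=\lambda^{2-2\ell}\langle v,P^{\ell-2}v\rangle$.

We denote by $C^s$ the usual H\"older space of order $s>0$, by $\Phi$ the standard normal
distribution function, and by $z_\alpha$ the quantile $\Phi^{-1}(1-\alpha)$.

\subsection{Structure of the paper and main results}

Section 2 describes the model. Section 3 contains the three main results. Theorem \ref{T1} gives an
interval that is valid without smoothness and adapts to it. Theorem \ref{T2} gives the optimal
constants. Theorem \ref{T3} shows that neither symmetry nor serial sampling can be dropped. Section 4
evaluates the constants for three copula families, and Section 5 concludes. The proofs are in the
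appendix.

\section{The families under study}

Fix $L>1$, and fix $\lambda_*$ and $g>0$ with $0<\lambda_*-3g<\lambda_*+3g<1$. The model $\M$
consists of all chains $(\pi,c)$ such that:
\begin{itemize}
\item $c$ is symmetric and measurable, $1/L\le c\le L$ and $1/L\le\pi\le L$;
\item exactly one eigenvalue $\lambda$ of $P$, counted with multiplicity, lies in
$(\lambda_*-3g,\lambda_*+3g)$, and it satisfies $|\lambda-\lambda_*|\le g$.
\end{itemize}
The second condition says which coefficient is meant. It need not be the largest one. In $\M$ we
have $v\ge1/L$, so that $W_\ell\to\infty$. The H\"older classes are
\[
\M_{s,H}=\{(\pi,c)\in\M:\ \|c\|_{C^s}\le H\},\qquad s,H>0 .
\]

We call $(\pi_0,c_0)$ an \emph{interior point} of $\M_{s,H}$ if $\pi_0\in C^s$, $\|c_0\|_{C^s}<H$,
and $\M$ contains this chain and all symmetric chains close enough to it in the supremum norm. We
write $\M_{s,H}(\delta)$ for the chains of $\M_{s,H}$ within $\delta$ of this point in that norm.

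An upper confidence bound $\overline\lambda_n$ is called \emph{honest} if
\begin{equation}\label{honest}
\liminf_{n\to\infty}\ \inf_{\M_{s,H}}\Prob(\lambda\le\overline\lambda_n)\ge1-\alpha
\qquad\text{for all }s,H>0 .
\end{equation}
Honest lower bounds $\underline\lambda_n$ are defined in the same way.

\begin{remark}\label{R1}
For large $L$, no estimator of $\lambda$ is uniformly consistent on $\M$. Indeed, divide $[0,1]^d$
into at least $n^3$ equal cubes. Let $\varphi$ take the values $1$ and $-1$ on the two halves of each
cube, in an order chosen independently for each cube. Let $c=1+\lambda\varphi\otimes\varphi$, with
$\pi$ uniform. When no cube is visited twice, the likelihood averaged over $\varphi$ equals $1$,
whatever $\lambda$ is.
\end{remark}

\section{Confidence intervals for the coefficients}

A \emph{filter} of degree $p$ is a list $\f=(f_0,\dots,f_p)$ of bounded functions. It represents the
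function $[\f]=\sum_iP^if_i$, and its size is $|\f|=\sum_i\|f_i\|_\infty$. The function $[\f]$ is
unknown even when the filter is known. Given two filters $\f$ and $\f'$, put
\begin{equation}\label{BF}
B_t=\sum_if_i(X_{t-i}),\qquad F_t=\sum_if'_i(X_{t+i}),\qquad
Y_t(\kappa,\theta)=(B_{t-1}-\kappa B_t)(F_{t+1}-\theta F_t).
\end{equation}
Given $X_t$, the past and the future are independent and have the same law. With $u=[\f]$ and
$u'=[\f']$, this gives, for $r\ge0$,
\begin{equation}\label{key}
\E B_tF_{t+r}=\langle u,P^ru'\rangle,\qquad
\E Y_t(\kappa,\theta)=\langle u,(P-\kappa)(P-\theta)u'\rangle .
\end{equation}
If $\kappa=\lambda_*\pm2g$, the polynomial $(x-\kappa)(x-\lambda)$ is nonnegative on the spectrum of
$P$. Hence $\E Y_t(\kappa,\lambda)\ge0$ whenever $\f=\f'$, however poorly the filter was chosen.

Lemma \ref{L1} in the appendix builds filters $\f_J$, $1\le J\le\log n$, from a vanishing fraction of
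the data. Let $\bar Y^J$ be the average of $Y_t$ over the remaining data, with $\f=\f'=\f_J$. For a
large enough constant $C_\alpha=C(\alpha,L)$, define
\begin{equation}\label{In}
I_n=\Big\{\theta\in[\lambda_*-g,\lambda_*+g]:\
\bar Y^J(\kappa,\theta)\ge-\frac{C_\alpha2^J|\f_J|^2}{\sqrt n}\
\text{ for all $J$ and }\kappa=\lambda_*\pm2g\Big\}.
\end{equation}
The constraints are linear in $\theta$, so $I_n$ is an interval. We write $|I_n|$ for its length.

\begin{theorem}\label{T1}
The interval \eqref{In} has the following properties.
\begin{enumerate}
\item[(a)] $\liminf_n\inf_{\M}\Prob(\lambda\in I_n)\ge1-\alpha$.
\item[(b)] For all $s,H>0$, $|I_n|=O_{\Prob}(n^{-1/2})$ uniformly on $\M_{s,H}$.
\item[(c)] For every chain in $\M$ and every $\varepsilon>0$,
$|I_n|=O_{\Prob}(n^{-1/2+\varepsilon})$.
\end{enumerate}
\end{theorem}

The next theorem determines how close to $\lambda$ an honest bound can be when the chain happens to
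have smoothness $s$.

\begin{theorem}\label{T2}
Let $j\ge1$ be an integer and let $d/(4j)<s<d/(4j-4)$, with no upper restriction if $j=1$. For $x>0$,
put
\[
p_n^-(x)=\Prob\big(\underline\lambda_n>\lambda-x/\sqrt n\big),\qquad
p_n^+(x)=\Prob\big(\overline\lambda_n<\lambda+x/\sqrt n\big),\qquad
V^-=V_{2j-1},\quad V^+=V_{2j}.
\]
\begin{enumerate}
\item[(a)] There are honest bounds $\underline\lambda_n$ and $\overline\lambda_n$ such that, for all
$H$ and $x$,
\[
\sup_{\M_{s,H}}\Big|p_n^\pm(x)-\Phi\big(x/\sqrt{V^\pm}-z_\alpha\big)\Big|\to0 .
\]
\item[(b)] For any honest bounds, any interior point of $\M_{s,H}$ and any $\delta,x>0$,
\[
\limsup_{n\to\infty}\ \inf_{\M_{s,H}(\delta)}p_n^\pm(x)\le\Phi\big(x/\sqrt{V^\pm}-z_\alpha\big),
\]
where $V^\pm$ is evaluated at the interior point. If $j=1$, the inequality holds at that point
itself, without the infimum.
\end{enumerate}
\end{theorem}

The two ends differ for the following reason. Oscillations of $c$ that are too fine to be resolved
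make the chain look like a Markov chain of higher order. For a reversible chain, the contribution to
$\lambda$ of even order $2j$ is essentially a squared norm. A lower bound may ignore it, while an
upper bound must estimate it. All later contributions are small multiples of it, so nothing more is
needed. This mechanism fails in the two neighboring models.

\begin{theorem}\label{T3}
Let $(\pi_0,c_0)$ be an interior point of some $\M_{s,H}$, and let $\Prob_0$ refer to it.
\begin{enumerate}
\item[(a)] Fix a small $\delta>0$. Suppose that \eqref{honest} holds for the H\"older classes of
chains $(\pi_0,c)$ with $\|c-c_0\|_\infty\le\delta$ and $c$ not necessarily symmetric, $\lambda$ being
the only eigenvalue within $2g$ of $\lambda_*$. Then, for every $x>0$,
\[
\limsup_n\Prob_0\big(\overline\lambda_n<\lambda+x/\sqrt n\big)\le\alpha .
\]
The analogous statement holds for lower bounds.
\item[(b)] Suppose that $n$ independent copies of $(X_0,X_1)$ are observed in place of the
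trajectory. Then every honest upper bound satisfies, for every $\gamma>0$,
\[
\limsup_n\Prob_0\big(\overline\lambda_n<\lambda+n^{-\gamma}\big)\le\alpha .
\]
\end{enumerate}
\end{theorem}

\begin{remark}\label{R2}
For $d=1$, the marginal may be any unknown continuous distribution, the assumptions being placed on
the copula density alone. In Theorem \ref{T2}(a) we may then take $s<1$, so that both constructions
use only step functions. Replace their partitions by intervals between equally spaced sample
quantiles of one more auxiliary batch. With probability tending to one, the lengths of these
intervals on the copula scale are within a factor $2$ of their nominal values. The proofs use nothing
else about the partitions. The resulting intervals depend only on the ranks.
\end{remark}

\section{Study of the 3 examples}

Consider the coefficient $\lambda_1$ of the sine, sine-cosine and Legendre copulas of Longla and
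Hamadou (2023). Its eigenfunction is respectively $\sqrt2\cos\pi x$, $\sqrt2\cos2\pi x$ and
$\sqrt3(2x-1)$. In each case $\varphi_1^2=1+\sqrt r\,\varphi_2$, with $r=1/2$, $1/2$ and $4/5$.
Formula \eqref{psi} becomes
\[
V_m=\lambda_1^{2-2m}\Big(1+r\lambda_2^m-\lambda_1^2\big(1+r\lambda_2^{m-1}\big)\Big).
\]
These densities are smooth, so Theorem \ref{T2} applies with $j=1$. The table uses the parameter
values of their simulation study, at which the densities are positive and $\lambda_1$ is simple. The
column $\sigma$ is the asymptotic standard deviation of their moment estimator, which requires the
eigenfunction and the marginal to be known.

\begin{center}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
Copula & $\lambda_1$ & $\lambda_2$ & $\sigma$ & Lower end, $\sqrt{V_1}$ & Upper end, $\sqrt{V_2}$\\
\hline
Sine & $0.28$ & $-0.15$ & $0.96$ & $0.90$ & $3.46$\\
Sine-cosine & $0.14$ & $0.13$ & $1.03$ & $1.02$ & $7.10$\\
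Legendre & $0.15$ & $0.10$ & $1.05$ & $1.02$ & $6.61$\\
\hline
\end{tabular}
\end{center}

Compared with the moment estimator, the lower end loses nothing. The standard deviation of the upper
end is larger by a factor close to $1/\lambda_1$, and no honest method can reduce it.

\section{Conclusions and remarks}

One trajectory of a reversible chain contains enough information to bound the bias of an estimated
eigenvalue. This gives confidence intervals for the coefficients of \eqref{cop} with no knowledge of
the eigenfunctions, of the marginal or of the smoothness. Any positive smoothness gives the
parametric rate. Smoothness and dimension enter the optimal constants only through the integer $j$.

Some questions remain. Theorem \ref{T2} does not give the constants at the values $s=d/(4j)$. Its part
(b) applies also to intervals that are valid uniformly on all of $\M$, but we do not claim that it is
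sharp for them. Our constructions are designed for the proofs, and their behavior in small samples has
not been studied.

\section{Appendix of proofs}

Constants $C$ do not depend on $n$, or on the chain within the class considered. Uniform statements
are proved along an arbitrary sequence of chains of the class. Let $\Gamma$ be the circle of radius
$2g$ around $\lambda_*$, and let $\oint$ stand for $(2\pi\mathrm i)^{-1}\int_\Gamma\cdots d\zeta$. On
$\Gamma$ we have $|\zeta|\ge g$ and $\|(\zeta-P)^{-1}\|\le1/g$.

We use the theorem of McLeish (1974) in the following form. If martingale differences $\xi_{n,t}$ are
bounded by constants tending to $0$, and $\sum_t\xi_{n,t}^2\to\tau^2$ in probability, then
$\sum_t\xi_{n,t}\to N(0,\tau^2)$ in distribution.

\subsection{Filters that approximate the eigenfunction}

Since $c\ge1/L$, the chain contracts by the factor $1-1/L$, both in total variation and on centered
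functions of $L^2(\pi)$. Thus, if $Y_t$ is a fixed function of $\ell+1$ consecutive observations, its
average over $n'$ consecutive times satisfies
\begin{equation}\label{var}
\var(\bar Y)\le2(\ell+L)\,\E Y_t^2/n' .
\end{equation}

A \emph{batch} consists of $N=\lfloor n/\log^3n\rfloor$ segments of the trajectory, each with
$\lfloor\log n\rfloor$ transitions. We take a fixed number of batches from the beginning of the
trajectory, with a gap of $\lceil\log^2n\rceil$ steps after each segment. The rest is the \emph{main
sample}, whose size is $n(1-o(1))$. At a cost of $n(1-1/L)^{\log^2n}\to0$ in total variation, we treat
all segments and the main sample as independent.

Divide $[0,1]^d$ into $k_0=\lfloor n^{1/(20d)}\rfloor^d$ equal cubes. Let $\Pi_0$ be the conditional
expectation given the cube, and let $\bar c$ be the $\pi\otimes\pi$-average of $c$ on pairs of cubes.
Put
\[
\rho_n=\|c-\bar c\|_{L^2(\pi\otimes\pi)}+Ln^{-2/5}.
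\]
For each fixed chain $\rho_n\to0$, because continuous functions are dense in $L^2$. On each H\"older
class, $\rho_n\le n^{-\gamma}$ for some $\gamma>0$ and all large $n$.

\begin{lemma}\label{L1}
From one batch one can compute filters $\f_J$ of degree $J$, $1\le J\le\log n$, with the following
property. If $\rho_n\to0$, then with probability tending to one there is a multiple $\phi$ of
$\varphi$, with $1/C\le\|\phi\|\le1$, such that for all $J$
\[
|\f_J|\le C^J,\qquad\|[\f_J]-\phi\|\le C^J\big(\rho_n^J+n^{-2/5}\big).
\]
\end{lemma}

\begin{proof}
On step functions, $\Pi_0P^i$ is the matrix $T_i$ of $i$-step transition probabilities between cubes.
Let $\hat T_i$ be its empirical version, based on the first point of each segment. With probability
tending to one, each cube contains at least $N/(2Lk_0)$ first points. By Hoeffding's inequality, we
may then assume that all entries of all $\hat T_i-T_i$, $i\le\log n$, are at most $n^{-9/20}$ in
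absolute value. Hence $\|(\hat T_i-T_i)f\|_\infty\le n^{-2/5}\|f\|_\infty$ for step functions $f$.
Moreover, $A=\hat T_1\Pi_0$ has a kernel bounded by $2L$, and $\|P-A\|\le\rho_n$.

Once $\rho_n\le g/4$, the operator $\tilde R=(\zeta-A)^{-1}$ has norm at most $2/g$ on $\Gamma$, and
$\hat T_1$ has exactly one eigenvalue inside $\Gamma$, which is simple and real. Let $\tilde\varphi$ be
a corresponding real eigenvector with $\|\tilde\varphi\|_\infty=1$. (If $\hat T_1$ is undefined, has an
eigenvalue on $\Gamma$, or does not have exactly one inside, we set all $\f_J=0$.) The bound on the
kernel of $A$ gives $\|\tilde\varphi\|\ge1/C$. The function $\phi=\oint(\zeta-P)^{-1}\tilde\varphi$ is
the orthogonal projection of $\tilde\varphi$ on $\varphi$. Since
$\tilde\varphi=\oint\tilde R\tilde\varphi$, we have $\|\phi-\tilde\varphi\|\le C\rho_n$. The Neumann
series gives
\begin{equation}\label{neu}
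\Big\|\phi-\oint\sum_{i=0}^J\big(\tilde R(P-A)\big)^i\tilde R\tilde\varphi\Big\|\le(C\rho_n)^J .
\end{equation}

Now $\tilde R=\zeta^{-1}(I+M_\zeta\Pi_0)$, where $M_\zeta=\hat T_1(\zeta-\hat T_1)^{-1}$ is a known
matrix. It is bounded in the supremum norm, again by the bound on the kernel. We evaluate the sum in
\eqref{neu} on filters of step functions. The operator $P$ acts exactly, by shifting the list. We
replace $\Pi_0[\f]$ by $\sum_i\hat T_if_i$, which does not increase the size and makes an error of at
most $n^{-2/5}|\f|$. Each factor $\tilde R(P-A)$ thus raises the degree by one, multiplies the size and
the previous error by at most $C$, and adds an error of at most $Cn^{-2/5}$ times the size. Let $\f_J$
be the real part of the resulting integral.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}

Condition on the batch. By \eqref{key}, $\E\bar Y^J(\kappa,\lambda)\ge0$ for $\kappa=\lambda_*\pm2g$ and
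every chain in $\M$. The summands are bounded by $4|\f_J|^2$ and depend on $2J+3$ consecutive
observations. By \eqref{var} and Chebyshev's inequality, for large $n$,
\[
\Prob(\lambda\notin I_n)\le\sum_{J\ge1}\frac{128(2J+2+L)}{C_\alpha^24^J}.
\]
We choose $C_\alpha$ so that the sum is at most $\alpha$. This proves (a).

For (b) and (c), let $J$ be the smallest integer with $\rho_n^J\le n^{-1/4}$. It is bounded on each
H\"older class. It is $o(\log n)$ for a fixed chain, so that $C^J=n^{o(1)}$. By Lemma \ref{L1}, the
function $u=[\f_J]$ satisfies $\|u-\phi\|\le C^Jn^{-1/4}$. Write
\[
\bar Y^J(\kappa,\theta)=\bar Y^J(\kappa,\lambda)-(\theta-\lambda)\bar S,
\]
where $\bar S$ is the average of $(B_{t-1}-\kappa B_t)F_t$. Since $(P-\lambda)\phi=0$, the mean of
$\bar Y^J(\kappa,\lambda)$ is at most $4\|u-\phi\|^2$. So \eqref{key} and \eqref{var} give
\[
\bar Y^J(\kappa,\lambda)=O_{\Prob}(C^Jn^{-1/2}),\qquad
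\bar S=(\lambda-\kappa)\|\phi\|^2+o_{\Prob}(1).
\]
We have $\lambda-\kappa\ge g$ for one value of $\kappa$, and $\lambda-\kappa\le-g$ for the other. The
two constraints of index $J$ therefore imply
$\sup_{\theta\in I_n}|\theta-\lambda|=O_{\Prob}(C^Jn^{-1/2})$. \qed

\subsection{Proof of Theorem \ref{T2}(a)}

The construction depends on $s$. We analyze it on an arbitrary class $\M_{s',H'}$. Below, $\gamma>0$
denotes exponents that may depend on $s'$, and $L_n$ denotes powers of $\log n$. Step 2 is a sample
version of the Mori--Zwanzig expansion (see Cao et al.\ (2020)). The use of two independent
undersmoothed fits follows Newey and Robins (2018).

Let $\f=\f_J$ with $J=\lceil\log\log n\rceil$. From a second batch, compute the ratio $\tilde\lambda$ of
the averages of $B_tF_{t+1}$ and $B_tF_t$, with both filters equal to $\f$ and one term per segment. By
Lemma \ref{L1} and \eqref{key}, with probability tending to one,
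\[
|\f|\le L_n,\qquad\|[\f]-\phi\|\le n^{-1/3},\qquad|\tilde\lambda-\lambda|\le n^{-1/3}.
\]
We condition on these two batches and assume these bounds.

\medskip\noindent\textit{Step 1. A fine projection.}
Choose $\beta>0$ with $2j(1-\beta)s/d>1/2$, and divide $[0,1]^d$ into $k\asymp n^{1-\beta}$ equal cubes.
Let $\mathcal V$ be the space of piecewise polynomials of degree less than $s$, and let $\Pi^\perp$ be
the orthogonal projection on $\mathcal V$. From a new batch, keep the first $r=\lfloor N/(2Lk)\rfloor$
segments that start in each cube. They exist with probability tending to one. By coupling with an
infinite batch, we may treat them as independent, with the conditional law given the starting cube.

For a filter $\mathbf h$, define $\hat\Pi\mathbf h\in\mathcal V$ on each cube as the least squares
regression of $\sum_ih_i(X_i)$ on $X_0$ over these segments. In a basis that is orthonormal for the
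uniform law on the cube, the population Gram matrix has all eigenvalues at least $L^{-2}$. We set the
fit to zero if the empirical Gram matrix has an eigenvalue below $L^{-2}/2$, an event of probability at
most $Ce^{-r/C}$.

The fit is linear in the responses, with weights that depend only on the starting points. Hence
$\E\hat\Pi\mathbf h=\Pi[\mathbf h]$ for a linear operator $\Pi$ with range in $\mathcal V$. On each
cube, the fitted coefficients are bounded by $C|\mathbf h|$ and have variance at most
$C|\mathbf h|^2/r$. The cubes are independent and have mass at most $L/k$. So, for $a\in L^2(\pi)$,
\begin{equation}\label{fit}
\|\hat\Pi\mathbf h\|_\infty\le C|\mathbf h|,\qquad
\var\langle a,\hat\Pi\mathbf h\rangle\le\frac{C|\mathbf h|^2\|a\|^2}{N},\qquad
\E\|\hat\Pi\mathbf h-\Pi[\mathbf h]\|^2\le\frac{C|\mathbf h|^2k}{N}.
\end{equation}
The truncated inverse Gram matrix is within $Cr^{-1/2}$ of the population inverse in root mean square.
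The Cauchy--Schwarz inequality on each cube gives $\|\Pi-\Pi^\perp\|\le Cr^{-1/2}$.

Put $Q=I-\Pi$. The fit reproduces polynomials unless it is truncated, so the restriction of $Q$ to
$\mathcal V$ has norm at most $Ce^{-r/C}$. Since $\|Pa\|_{C^{s'}}\le H'\|a\|$, we obtain
\begin{equation}\label{QP}
\|(I-\Pi^\perp)P\|+\|QP\|\le Ck^{-\min(s,s')/d}.
\end{equation}
By self-adjointness, the same bound holds for $P(I-\Pi^\perp)$. We also have
$\Pi^\perp Q=(\Pi^\perp-\Pi)Q+Q\Pi$. It follows that
\begin{equation}\label{PQ}
\|PQa\|\le n^{-\gamma}\|Qa\|+n^{-1}\|a\| .
\end{equation}

\medskip\noindent\textit{Step 2. Two filters of degree $j-1$.}
Start from the empty filter $\bu_0$. With a new batch at each step, define
\[
G_i=\hat\Pi\big(\f-\tilde\lambda^{-1}P\bu_{i-1}\big),\qquad
\bu_i=G_i+\tilde\lambda^{-1}P\bu_{i-1},\qquad i=1,\dots,j,
\]
where $P$ shifts a filter. Thus $\bu_j=(G_j,\tilde\lambda^{-1}G_{j-1},\dots,\tilde\lambda^{1-j}G_1)$ and
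$|\bu_j|\le L_n$. The means satisfy $\E[\bu_i]=\Pi[\f]+\tilde\lambda^{-1}QP\,\E[\bu_{i-1}]$, while
$\phi=\Pi\phi+\lambda^{-1}QP\phi$. Therefore
\begin{equation}\label{dec}
[\bu_i]=\phi-e_i+\Delta_i+\nu_i,\qquad e_i=(\lambda^{-1}QP)^i\phi,\qquad\|\Delta_i\|\le Cn^{-1/3},
\end{equation}
where $\Delta_i$ is not random. The noise $\nu_i$ is a sum of $i$ bounded nonrandom operators applied
to conditionally centered fits. By \eqref{fit},
\begin{equation}\label{noise}
\E\langle a,\nu_i\rangle^2\le L_n\|a\|^2/n,\qquad\E\|\nu_i\|^2\le L_nk/n .
\end{equation}
In particular $\|[\bu_i]-\phi\|=O_{\Prob}(n^{-\gamma})$ for $1\le i\le j$. Hence
\begin{equation}\label{Gi}
\|G_1-\phi\|+\|G_2\|+\dots+\|G_j\|=O_{\Prob}(n^{-\gamma}).
\end{equation}
With $j$ further batches, construct an independent copy $\bu_j'$ of $\bu_j$. Put $u=[\bu_j]$,
$u'=[\bu_j']$ and $e=e_j$.

\medskip\noindent\textit{Step 3. The sign of the bias.}
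Let $\kappa=1/\log n$, and let $p(x)$ be $\lambda-x$ or $(x-\kappa)(x-\lambda)$. In both cases
$p(P)\phi=0$ and $p(0)\ge g/\log n$. By \eqref{noise} and independence, the two noises satisfy
$\E\langle\nu_j,p(P)\nu_j'\rangle^2\le L_nk/n^2=o(1/n)$. Since $e$ is in the range of $Q$, \eqref{PQ}
gives $\|p(P)e-p(0)e\|\le Cn^{-\gamma}\|e\|+C/n$. Inserting \eqref{dec}, and using \eqref{noise} for the
cross terms, we find
\[
\langle u,p(P)u'\rangle=\big(p(0)+O(n^{-\gamma})\big)\|e\|^2
+O_{\Prob}\big(n^{-1/3}\|e\|\big)+o_{\Prob}(n^{-1/2}).
\]
Minimizing over $\|e\|$ shows that the first two terms add up to at least
$-O_{\Prob}(n^{-2/3}\log n)$. If $s'=s$, then \eqref{QP} gives
$\|e\|^2\le Ck^{-2js/d}=o(n^{-1/2})$. Thus
\begin{equation}\label{sign}
\langle u,p(P)u'\rangle\ge-o_{\Prob}(n^{-1/2})\ \text{ for every }s',\qquad
\langle u,p(P)u'\rangle=o_{\Prob}(n^{-1/2})\ \text{ if }s'=s .
\end{equation}

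\medskip\noindent\textit{Step 4. The bounds.}
Form $B_t$ from $\bu_j$ and $F_t$ from $\bu_j'$. Put $B_t^-=B_t$ and $B_t^+=B_{t-1}-\kappa B_t$. With
$\operatorname{av}$ denoting the average over the main sample, let
\[
\hat\lambda^\pm=\frac{\operatorname{av}B_t^\pm F_{t+1}}{\operatorname{av}B_t^\pm F_t},\qquad
\hat V^\pm=\frac{\operatorname{av}\big(B_t^\pm(F_{t+1}-\hat\lambda^\pm F_t)\big)^2}
{(\operatorname{av}B_t^\pm F_t)^2},
\]
and define
\[
\underline\lambda_n=\hat\lambda^--z_\alpha\sqrt{\hat V^-/n},\qquad
\overline\lambda_n=\hat\lambda^++z_\alpha\sqrt{\hat V^+/n}.
\]

Condition on all batches. By \eqref{Gi}, $B_t$ and $F_t$ are within $O_{\Prob}(n^{-\gamma})$ in $L^2$ of
$\lambda^{1-j}\phi(X_{t-j+1})$ and $\lambda^{1-j}\phi(X_{t+j-1})$. They are bounded by $L_n$, so their
products converge in $L^2$ as well. Let $S^-=\|\phi\|^2$, $S^+=\lambda\|\phi\|^2$,
$\psi^-_t=\psi_{2j-1,t+j}$ and $\psi^+_t=\psi_{2j,t+j}$. Then
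$B_t^\pm(F_{t+1}-\lambda F_t)-S^\pm\psi_t^\pm$ tends to zero in $L^2$. By \eqref{key} and \eqref{var},
\[
\hat\lambda^\pm-\lambda=\operatorname{av}\psi_t^\pm
\pm\frac{\langle u,p(P)u'\rangle}{S^\pm+o_{\Prob}(1)}+o_{\Prob}(n^{-1/2}),\qquad
\hat V^\pm=V^\pm+o_{\Prob}(1),
\]
with $p(x)=\lambda-x$ for the sign $-$, and $p(x)=(x-\kappa)(x-\lambda)$ for the sign $+$. The
$\psi_t^\pm$ are uniformly bounded martingale differences, and $V^\pm\ge1/L$. By \eqref{var} and
McLeish's theorem, $\sqrt{n/V^\pm}\operatorname{av}\psi_t^\pm\to N(0,1)$. The first part of
\eqref{sign} now gives honesty, and the second gives the stated limits. \qed

\subsection{Perturbations with hidden labels}

From now on $P$, $\lambda$, $\varphi$, $v$, $\eta_{\ell,t}$ and $W_\ell$ refer to an interior point
$(\pi_0,c_0)$ of $\M_{s,H}$. The functions $\varphi$ and $q_0(x,y)=\pi_0(x)c_0(x,y)\pi_0(y)$ belong to
$C^s$. We add bumps with random signs to $q_0$, as is done for integral functionals by Bickel and Ritov
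(1988) and Birg\'e and Massart (1995). Here several layers of signs interact.

Divide $[0,1]^d$ into $k$ equal cubes, and let $\bar x$ be the center of the cube of $x$. Let $w$ be, on
each cube, a rescaled copy of a smooth function $w_n$ with compact support in $(0,1)^d$. We require
$|w_n|\le1$, $\int w_n=0$ and $\int w_n^2\to1$. We let the last convergence be so slow that the
derivatives of $w_n$ up to order $\lceil s\rceil$ are $O(\log n)$.

Let $\omega_0=1$. For the \emph{labels} $i=1,\dots,p$, let $\omega_i(x)$ be constant on cubes, all values
being independent symmetric signs. With $b(x,y)=q_0(x,y)(\varphi(x)-\lambda\varphi(y))$, put, for
$i,l\ge1$,
\begin{align*}
K_{00}(x,y)&=q_0(x,y)\big(\varphi(x)\varphi(y)-\lambda\big),& K_{0l}(x,y)&=b(x,\bar y)w(y),\\
K_{i0}(x,y)&=w(x)b(y,\bar x),& K_{il}(x,y)&=w(x)q_0(\bar x,\bar y)w(y).
\end{align*}
For a small real matrix $a=(a_{il})_{0\le i,l\le p}$, define
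\[
q_{a,\omega}(x,y)=q_0(x,y)+\sum_{i,l}a_{il}\,\omega_i(x)K_{il}(x,y)\omega_l(y).
\]
We have $\int b(x,y)dx=0$, and $w$ integrates to zero on each cube. So $q_{a,\omega}$ is a density whose
two marginals equal $\pi_a=\pi_0(1+a_{00}\lambda(\varphi^2-1))$. It defines a stationary chain, which is
symmetric if $a$ is. Since the bumps have disjoint supports,
\begin{equation}\label{hold}
\|q_{a,\omega}-q_0\|_{C^{s'}}\le Ck^{s'/d}(\log n)^2\max|a_{il}|,\qquad 0<s'\le s .
\end{equation}

We compare two matrices $a$ and $a'$ whose entries are fixed polynomials in a variable $\epsilon$,
without constant terms, and with $a_{00}=0$. An \emph{excursion} of length $\ell\ge1$ is a sequence of
labels $0=i_0,i_1,\dots,i_\ell=0$ with no other zero. Write $a'=a+(a'-a)$, and expand the weight
$a'_{i_0i_1}\cdots a'_{i_{\ell-1}i_\ell}$ into products of monomials. A product is \emph{new} if one of
its factors comes from $a'-a$. We say that $(a,a')$ has \emph{type} $(R;h_1,h_2,\dots)$ if:
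\begin{itemize}
\item every new product has degree at least $R$;
\item the new products of degree $R$, summed over the excursions of length $\ell$, give
$h_\ell\lambda^{1-\ell}\epsilon^R$.
\end{itemize}
Necessarily $h_\ell=0$ for $\ell>R$.

\begin{lemma}\label{L2}
Let $(a,a')$ have type $(R;h_1,h_2,\dots)$, and let $\epsilon\to0$ and $k\to\infty$ with $n$. There are
nonrandom numbers $\Lambda$ and $\Lambda'$ such that the eigenvalues inside $\Gamma$ of the chains
$q_{a,\omega}$ and $q_{a',\omega}$ are $\Lambda+O_{\Prob}(k^{-1/2})$ and $\Lambda'+O_{\Prob}(k^{-1/2})$,
and
\[
\Lambda'-\Lambda=\epsilon^R\Big(\sum_\ell h_\ell W_\ell+o(1)\Big).
\]
\end{lemma}

\begin{proof}
The transition operator $P_\omega$ of $q_{a,\omega}$ is within $O(\epsilon)$ of $P$. It has one simple
eigenvalue inside $\Gamma$, which is real and equals
\begin{equation}\label{ratio}
\lambda+\frac{\oint(\zeta-\lambda)\varrho(\zeta)}{\oint\varrho(\zeta)},\qquad
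\varrho(\zeta)=\int\varphi\,(\zeta-P_\omega)^{-1}\varphi\,d\pi_0 .
\end{equation}
The denominator is $1+O(\epsilon)$. On $L^2(\pi_0)^{p+1}$, define the nonrandom operator
\[
(\mathbf Pu)_i(x)=\frac1{\pi_a(x)}\sum_l\int\big(q_0\mathbf 1_{i=l=0}+a_{il}K_{il}\big)(x,y)\,u_l(y)\,dy .
\]
Let $u=(\zeta-\mathbf P)^{-1}(\varphi,0,\dots,0)$. Its components are uniformly bounded, since the
kernels are bounded and $|\zeta|\ge g$. Put $U=\sum_i\omega_iu_i$. Then $(\zeta-P_\omega)U-\varphi$
consists of integrals of bounded nonrandom functions against $\omega_l(y)\omega_{l'}(y)$ with $l\ne l'$,
multiplied by signs. Each integral is a sum of $k$ independent centered terms of size $O(1/k)$. The same
holds for $\int\varphi\omega_iu_i\,d\pi_0$, $i\ge1$. Hence $\varrho$ is within $Ck^{-1/2}$ of
$\varrho_a=\int\varphi u_0\,d\pi_0$ in root mean square, uniformly on $\Gamma$. The same argument applies
to $a'$. Define $\Lambda$ and $\Lambda'$ by \eqref{ratio}, with $\varrho_a$ and $\varrho_{a'}$ in place of
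$\varrho$.

These two functions are analytic in $\epsilon$ and uniformly bounded on a fixed disc. At $\epsilon=0$, the
resolvent of $\mathbf P$ is block diagonal, equal to $(\zeta-P)^{-1}$ on the label $0$ and to $\zeta^{-1}$
on the others. Each term of the Neumann series is therefore indexed by a concatenation of excursions. The
two series agree below degree $R$. In degree $R$ they differ only by terms made of a single excursion.

For $\ell=1$, taking the factor $1/\pi_{a'}$ into account, the difference is
$h_1\epsilon^R(\zeta-\lambda)^{-2}$ times $\E\varphi(X_0)\eta_{1,1}\varphi(X_1)=W_1$. For $\ell\ge2$, it is
$h_\ell\lambda^{1-\ell}\epsilon^R\zeta^{1-\ell}(\zeta-\lambda)^{-2}$ times
\[
\int\varphi(x_0)b(x_0,\bar x_1)\prod_{i=1}^{\ell-2}q_0(\bar x_i,\bar x_{i+1})\,
b(x_\ell,\bar x_{\ell-1})\varphi(x_\ell)\prod_{i=1}^{\ell-1}\frac{w(x_i)^2}{\pi_0(x_i)}\,dx .
\]
Since $\int\varphi(x)b(x,y)dx=\pi_0(y)v(y)$, this integral tends to $\langle v,P^{\ell-2}v\rangle$. Taking
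the residue at $\lambda$, the numerator in \eqref{ratio} changes by
$\epsilon^R(\sum h_\ell W_\ell+o(1))$. The numerator itself is $O(\epsilon)$, and the denominator changes by
$O(\epsilon^R)$. The claim follows.
\end{proof}

The signs are shared by all visits to a cube, and many cubes are visited more than once. We control this
dependence by a standard cluster expansion bound, proved by the induction of Dobrushin (1996).

\begin{lemma}\label{L3}
Attach independent random variables to the vertices of a finite multigraph with degrees at most $D$. For
each edge $e$, let $f_e$ be a complex function of the variables at its ends, with
$|f_e|\le\vartheta=(12D^24^D)^{-1}$. Put $Z(E)=\E\prod_{e\in E}(1+f_e)$. Then, for all edge sets $E$ and
all $e\in E$, we have $Z(E)\ne0$ and $|Z(E)/Z(E\setminus e)-1|\le1/2$.
\end{lemma}

\begin{proof}
Expand the product and group the terms by the connected component $E'$ that contains $e$:
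\[
Z(E)=Z(E\setminus e)+\sum_{E'\ni e}\E\Big(\prod_{e'\in E'}f_{e'}\Big)Z(E'').
\]
Here $E''$ consists of the edges of $E$ that share no vertex with $E'$. If $|E'|=q$, then $E''$ arises from
$E\setminus e$ by at most $2Dq$ deletions. By induction on $|E|$,
$|Z(E'')|\le4^{Dq}|Z(E\setminus e)|$. There are at most $(2D)^{2q}$ such sets $E'$. So the ratio differs
from $1$ by at most $\sum_{q\ge1}(4D^24^D\vartheta)^q=1/2$.
\end{proof}

\begin{lemma}\label{L4}
Let $(a,a')$ have type $(R;h_1,h_2,\dots)$, and let $\epsilon=n^{-1/(2R)}$. Assume either that $a,a'$ are
symmetric and $k\ge n^{1+\beta}$ for some $\beta>0$, or that $k\ge n^3$. Let $\mathbb M$ and $\mathbb M'$ be
the laws of $(X_0,\dots,X_n)$ under $q_{a,\omega}$ and $q_{a',\omega}$, averaged over $\omega$. Then, under
$\mathbb M$,
\[
\log\frac{d\mathbb M'}{d\mathbb M}\to N(-\tau^2/2,\tau^2),\qquad\tau^2=\sum_\ell h_\ell^2W_\ell .
\]
\end{lemma}

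\begin{proof}
\textit{The graph of visits.} Let $\mathcal G_t$ be the multigraph on the cubes with one edge for each of
the first $t$ transitions. In the first case, fix an integer $D_0>1/\beta$. Let $T$ be the first time at
which a cube has been visited more than $D_0$ times, or $\mathcal G_t$ has a cycle of length at most $R$.
Loops and double edges count as cycles. In the second case, let $D_0=1$, so that $T$ is the first time at
which a cube is revisited.

Any fixed number of observations at distinct times have a bounded joint density. So the probability of too
many visits is at most $Cn^{D_0+1}k^{-D_0}\to0$. The edges of a cycle of length at most $R$ split into
$q\le R$ maximal runs of consecutive times, which can be chosen in at most $Cn^q$ ways. The $2q$ ends of the
runs occur at distinct times. Each cube contains an even number of them, because all degrees in a cycle are
even. This has probability at most $Ck^{-q}$. Hence $\mathbb M(T\le n)\to0$.

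\textit{Conditional densities.} Put
\[
Z_t=\E_\omega\prod_{i=1}^t\frac{q_{a,\omega}}{q_0}(X_{i-1},X_i),\qquad\Theta_t=\log(Z_t/Z_{t-1}),
\]
and define $Z_t'$ and $\Theta_t'$ with $a'$. Let $1+\xi_t$ be the ratio of the conditional densities of
$X_t$ given the past, under $\mathbb M'$ and under $\mathbb M$. The $\xi_t$ are martingale differences under
$\mathbb M$, and
\[
\log(1+\xi_t)=\Theta'_t-\Theta_t-\log(\pi_{a'}/\pi_0)(X_{t-1}).
\]
For $t\le T$, the degrees of $\mathcal G_t$ are at most $2D_0+2$. Fix the observations and regard $\epsilon$
as a complex variable. By Lemma \ref{L3}, $\Theta_t$ and $\Theta_t'$ are analytic and bounded by $1$ on a
disc that does not depend on $n$. They vanish at $0$. Thus $|\xi_t|\le C\epsilon$ for $t\le T$.

Now let $t<T$, and expand $Z_t'-Z_t$ in powers of $\epsilon$. A term consists of a set of edges, each with a
label at both ends and a monomial of the corresponding entry. At least one monomial comes from $a'-a$. A term
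of degree at most $R$ has at most $R$ edges, so these edges form a forest. Its expectation over $\omega$
vanishes unless each nonzero label occurs an even number of times at each cube.

In that case, pair equal nonzero labels at each cube. This splits the forest into paths, each of which
carries an excursion. In the first case, the direction in which a path is read does not matter, by symmetry.
In the second case, all paths consist of consecutive transitions and we read them forward. One path carries a
new product, of degree at least $R$. Hence no term of degree less than $R$ survives, and a term of degree $R$
consists of a single path.

Since $Z_t=1$ at $\epsilon=0$, the series $\log(Z_t'/Z_t)$ and $Z_t'-Z_t$ agree up to degree $R$. Subtract
the same expansion for $t-1$, and apply Cauchy's estimates to $\Theta'_t-\Theta_t$. We obtain
\begin{equation}\label{xi}
\xi_t=\epsilon^Ry_t+O(\epsilon^{R+1}),\qquad|y_t|\le C,\qquad t<T .
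\end{equation}
Here $y_t+h_1\lambda(\varphi(X_{t-1})^2-1)$ is a sum over the paths of $\mathcal G_t$ that contain the last
edge. A path of length $\ell\le R$ contributes $h_\ell\lambda^{1-\ell}$ times the product of the ratios
$K_{il}/q_0$ along it, with the label $0$ at its two ends only.

\textit{The limit.} Let $t>R$. Except with probability $O(n/k)$, none of $X_{t-R},\dots,X_t$ shares its cube
with another observation. The only such path of length $\ell$ is then $X_{t-\ell},\dots,X_t$. Since $q_0$ and
$b$ are continuous and $\int w_n^2\to1$, it follows that
\[
\E\Big(\mathbf 1_{t<T}\Big|y_t-\sum_\ell h_\ell\eta_{\ell,t}\Big|\Big)\to0
\]
uniformly in $t$. Given $\omega$, the chain satisfies \eqref{var}, and its density tends uniformly to $q_0$.
So the average of $(\sum_\ell h_\ell\eta_{\ell,t})^2$ tends to $\tau^2$ in probability. By \eqref{xi},
$\sum_{t\le T\wedge n}\xi_t^2\to\tau^2$. McLeish's theorem applies to the differences
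$\xi_t\mathbf 1_{t\le T}$. The proof ends by expanding $\sum\log(1+\xi_t)$ to second order, since the ratio
of the densities of $X_0$ tends to one.
\end{proof}

By the Neyman--Pearson lemma, the conclusion of Lemma \ref{L4} implies that, for any events $A_n$,
\begin{equation}\label{NP}
\limsup\mathbb M'(A_n)\le\alpha\quad\Longrightarrow\quad\limsup\mathbb M(A_n)\le\Phi(\tau-z_\alpha).
\end{equation}

\subsection{Proof of Theorem \ref{T2}(b)}

Take $p=j$. Since $s<d/(4j-4)$, there are an integer $M\ge1$ and a number $\beta>0$ such that, with
$R=2M(j-1)+2$,
\[
(1+\beta)s/d<M/(2R).
\]
Let $k\asymp n^{1+\beta}$ with $k\ge n^{1+\beta}$, and let $\epsilon=n^{-1/(2R)}$. Both matrices will be
symmetric and tridiagonal. The nonzero entries of $a$ are given by $a_{i-1,i}=\epsilon^M$ for $1\le i<j$. For
a real number $h$, put
\[
a'_{ii}=h\lambda^{-2i}\epsilon^{R-2iM}\quad(0\le i<j),\qquad
a'_{i-1,i}=\epsilon^M+\tfrac12h\lambda^{1-2i}\epsilon^{R-(2i-1)M}\quad(1\le i<j),
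\]
and $a'_{jj}=0$. For the lower confidence bound, take $h<0$, $a'_{j-1,j}=0$ and $m=2j-1$. For the upper
confidence bound, take $h>0$, $a'_{j-1,j}=(h\lambda^{1-2j})^{1/2}\epsilon$ and $m=2j$.

An excursion that reaches the label $i$ crosses each of the links $(0,1),\dots,(i-1,i)$ at least twice. It
follows that every new product has degree at least $R$. Equality occurs only in three cases.
\begin{itemize}
\item The excursion goes straight to $i<j$, stays there for one step, and returns. Its length is $2i+1$.
\item It goes straight to $i$, where $1\le i<j$, and returns, using the new monomial on exactly one of the two
crossings of $(i-1,i)$. Its length is $2i$.
\item It goes straight to $j$ and returns. Its length is $2j$, and it occurs only for the upper bound.
\end{itemize}
Thus $(a,a')$ has type $(R;h_1,h_2,\dots)$, with $h_\ell=h$ for $\ell\le m$ and $h_\ell=0$ otherwise. Lemmas
\ref{L2} and \ref{L4} give
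\[
\sqrt n(\Lambda'-\Lambda)\to hV_m,\qquad\tau=|h|\sqrt{V_m},
\]
and the two eigenvalues are within $o_{\Prob}(n^{-1/2})$ of $\Lambda$ and $\Lambda'$.

By \eqref{hold}, for large $n$, all the chains $q_{a,\omega}$ belong to $\M_{s,H}(\delta)$. All the chains
$q_{a',\omega}$ belong to one class $\M_{s',H'}$, with $(1+\beta)s'/d<1/(2R)$.

For the upper bound, let $x<x''<x'$ and $h=x'/V_m$. Put $A_n=\{\overline\lambda_n<\Lambda+x''/\sqrt n\}$.
Honesty on $\M_{s',H'}$ gives $\limsup\mathbb M'(A_n)\le\alpha$. The infimum of $p_n^+(x)$ is at most its
average over the chains $q_{a,\omega}$, which is at most $\mathbb M(A_n)+o(1)$. By \eqref{NP}, its upper limit
is at most $\Phi(x'/\sqrt{V_m}-z_\alpha)$. Let $x'$ decrease to $x$.

For the lower bound, argue in the same way with $h=-x'/V_m$ and
$A_n=\{\underline\lambda_n>\Lambda-x''/\sqrt n\}$. If $j=1$, then $a=0$ and $\mathbb M$ is the law at the
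interior point, which gives the last assertion. \qed

\subsection{Proof of Theorem \ref{T3}}

In both parts we take $a=0$ and $k\asymp n^3$ with $k\ge n^3$. We also have $a'_{00}=0$, so the marginal
remains $\pi_0$. Since $\epsilon$ will be a negative power of $n$, \eqref{hold} places all the chains
$q_{a',\omega}$ in one H\"older class, and they tend uniformly to $q_0$.

(a) Fix $m\ge3$, and let $p=m-1$ and $\epsilon=n^{-1/(2m)}$. Let the nonzero entries of $a'$ form a directed
cycle:
\[
a'_{01}=h\lambda^{1-m}\epsilon,\qquad a'_{12}=\dots=a'_{m-2,m-1}=a'_{m-1,0}=\epsilon .
\]
Only one excursion has nonzero weight. So the type is $R=m$, with $h_m=h$ and all other $h_\ell=0$. Take
$h=2x/W_m$. By Lemma \ref{L2}, the eigenvalue is $\lambda+(2x+o_{\Prob}(1))/\sqrt n$. By Lemma \ref{L4},
$\tau=2x/\sqrt{W_m}$. The coverage assumption and \eqref{NP} give
\[
\limsup_n\Prob_0\big(\overline\lambda_n<\lambda+x/\sqrt n\big)\le\Phi\big(2x/\sqrt{W_m}-z_\alpha\big).
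\]
As $m\to\infty$, the right side tends to $\alpha$. For lower bounds, change the sign of $h$.

(b) We may assume $\gamma\le1$. Take $p=1$, and let the nonzero entries be
$a'_{01}=a'_{10}=\epsilon=n^{-\gamma/4}$. By Lemma \ref{L2}, the eigenvalue is
$\lambda+n^{-\gamma/2}(\lambda W_2+o_{\Prob}(1))$, which exceeds $\lambda+n^{-\gamma}$ with probability tending
to one. Except with probability $O(n^2/k)$, the $2n$ observed points lie in distinct cubes. On this event, the
average over $\omega$ of the density of the $n$ pairs equals their density under $q_0$. The total variation
distance between the two laws therefore tends to zero, and honesty gives the result. \qed

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Armstrong, T.B. and Koles\'ar, M. (2018). Optimal inference in a class of regression models.
\emph{Econometrica} 86, 655--683.
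\item Baird, L. (1995). Residual algorithms: reinforcement learning with function approximation.
\emph{Proc.\ 12th International Conference on Machine Learning}, 30--37.
\item Beare, B.K. (2010). Copulas and temporal dependence. \emph{Econometrica} 78, 395--410.
\item Bickel, P.J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of
convergence estimates. \emph{Sankhy\=a A} 50, 381--393.
\item Birg\'e, L. and Massart, P. (1995). Estimation of integral functionals of a density.
\emph{Ann.\ Statist.} 23, 11--29.
\item Cai, T.T. and Low, M.G. (2004). An adaptation theory for nonparametric confidence intervals.
\emph{Ann.\ Statist.} 32, 1805--1840.
\item Cao, S., Montoya-Castillo, A., Wang, W., Markland, T.E. and Huang, X. (2020). On the advantages of
exploiting memory in Markov state models for biomolecular dynamics. \emph{J.\ Chem.\ Phys.} 153, 014105.
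\item Colbrook, M.J., Li, Q., Raut, R.V. and Townsend, A. (2024). Beyond expectations: residual dynamic mode
decomposition and variance for stochastic dynamical systems. \emph{Nonlinear Dynam.} 112, 2037--2061.
\item Darolles, S., Florens, J.-P. and Gouri\'eroux, C. (2004). Kernel-based nonlinear canonical analysis and
time reversibility. \emph{J.\ Econometrics} 119, 323--353.
\item Dobrushin, R.L. (1996). Estimates of semi-invariants for the Ising model at low temperatures.
\emph{Amer.\ Math.\ Soc.\ Transl.\ Ser.\ 2} 177, 59--81.
\item Hsu, D., Kontorovich, A., Levin, D.A., Peres, Y., Szepesv\'ari, C. and Wolfer, G. (2019). Mixing time
estimation in reversible Markov chains from a single sample path. \emph{Ann.\ Appl.\ Probab.} 29, 2439--2480.
\item Kato, T. (1949). On the upper and lower bounds of eigenvalues. \emph{J.\ Phys.\ Soc.\ Japan} 4, 334--339.
\item Kostic, V., Lounici, K., Novelli, P. and Pontil, M. (2023). Sharp spectral rates for Koopman operator
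learning. arXiv:2302.02004.
\item Lancaster, H.O. (1958). The structure of bivariate distributions. \emph{Ann.\ Math.\ Statist.} 29,
719--736.
\item Longla, M. (2023). New copula families and mixing properties. arXiv:2308.11074.
\item Longla, M. and Hamadou, M.-A. (2023). Estimation problems for some perturbations of the independence
copula. arXiv:2308.14282.
\item Low, M.G. (1997). On nonparametric confidence intervals. \emph{Ann.\ Statist.} 25, 2547--2554.
\item McLeish, D.L. (1974). Dependent central limit theorems and invariance principles. \emph{Ann.\ Probab.} 2,
620--628.
\item Newey, W.K. and Robins, J.M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation.
arXiv:1801.09138.
\item Temple, G. (1928). The theory of Rayleigh's principle as applied to continuous systems.
\emph{Proc.\ R.\ Soc.\ Lond.\ A} 119, 276--293.
\item Wagman, M.L. (2024). Lanczos, the transfer matrix, and the signal-to-noise problem. arXiv:2406.20009.
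\item Webber, R.J., Thiede, E.H., Dow, D., Dinner, A.R. and Weare, J. (2021). Error bounds for dynamical
spectral estimation. \emph{SIAM J.\ Math.\ Data Sci.} 3, 225--252.
\end{list}}

\end{document}
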